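# A Short Convergence Proof for a Repaired SQP Algorithm for Constrained Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

Wang and Luo stated global and superlinear convergence theorems for a sequential quadratic programming method for constrained minimax problems. Two examples show that neither theorem holds as printed. Repaired versions of both are given short, self-contained proofs. Global convergence follows from the original assumptions and an explicit condition on the penalty parameter. Superlinear convergence follows under a second-order sufficient condition and a projected Dennis–Moré condition, provided that the correction step uses the gradients at the current iterate and the penalty parameter strictly exceeds the multiplier norm at the solution. Strict complementarity is not needed.

## 1. Introduction

We study the minimax problem

$$
\min_{x\in R^n}F(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j\in J,\qquad h_l(x)=0,\ l\in L, \tag{1}
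$$

where $F(x)=\max_{i\in I}f_i(x)$ and the index sets are finite and disjoint. The sets $J$ and $L$ may be empty. A feasible point $x$ is a KKT point, with multiplier $y=(\lambda,\mu,\nu)$, if

$$
\begin{gathered}
\sum_{i}\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)+\sum_l\nu_l\nabla h_l(x)=0,\qquad \sum_i\lambda_i=1,\\
\lambda_i\ge0,\quad \lambda_i(f_i(x)-F(x))=0,\qquad \mu_j\ge0,\quad \mu_jg_j(x)=0.
\end{gathered}\tag{2}
$$

In the sequential quadratic programming (SQP) method of Wang and Luo [1], the main direction at $x^k$ comes from

$$
\begin{aligned}
\min_{d,z}\quad& z+\tfrac12d^TH_kd\\
\text{s.t.}\quad& f_i(x^k)+\nabla f_i(x^k)^Td-F(x^k)\le z,&& i\in I,\\
& g_j(x^k)+\nabla g_j(x^k)^Td\le\eta_kz,&& j\in J,\\
& h_l(x^k)+\nabla h_l(x^k)^Td=0,&& l\in L.
\end{aligned}\tag{3}
$$

The solution $d^k$ is then corrected by means of

$$
\begin{aligned}
\min_{d,z}\quad& z+\tfrac12(d^k+d)^TH_k(d^k+d)\\
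\text{s.t.}\quad& f_i(x^k+d^k)+\nabla f_i(\xi^k)^Td-F(x^k+d^k)\le z,&& i\in I,\\
& g_j(x^k+d^k)+\nabla g_j(\xi^k)^Td\le\eta_kz,&& j\in J,\\
& h_l(x^k+d^k)+\nabla h_l(\xi^k)^Td=0,&& l\in L,
\end{aligned}\tag{4}
$$

with $\xi^k=x^k+d^k$ in [1].

The main results of [1] are global convergence (Theorem 4) and superlinear convergence (Theorem 10). **Both are false as printed**, so we prove them after the following repairs.

1. Lemma 2 of [1] treats every iterate as feasible. At an infeasible point the line search can fail for every penalty parameter (Example 12). We therefore replace the requirement that this parameter be suitably large by the explicit condition (H 3.4). In the situation that [1] analyzes, this is the usual bound on the multipliers. For the rate we also require that bound to be strict at the solution.
2. With $\xi^k=x^k+d^k$, convergence can be merely linear, even for $F(x)=x^2/2$ (Example 13). For the rate we take $\xi^k=x^k$, the usual choice in second-order corrections [2, 3].

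Many of the ingredients are classical. Descent for an exact penalty function goes back to Han [4], and constraints tilted by $\eta_kz$ appear in Lawrence and Tits [5]. The Dennis–Moré condition [6] was extended to constrained problems in [7], with a short proof for equality constraints by Stoer and Tapia [8]. Local results without strict complementarity are given in [9–11], and acceptance of the corrected unit step in ordinary SQP is treated in [12]. Jian et al. [13] avoid strict complementarity for a different minimax algorithm. We know of no analysis of the present algorithm other than [1].

The proof in [1] separates two cases according to the limit of $\eta_k$. It refers to other papers for five steps: the step-size bound, isolation of the solution, convergence of the whole sequence, the size of the correction, and the final rate. Our proof has no such case distinction and covers everything with Taylor's formula, compactness, and the optimality conditions of convex quadratic programs.

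The main simplification is to measure the local errors by one number, the excess of the merit function over its limit. The full step removes a fraction $1-o(1)$ of this excess, while the line search asks for a fraction at most $2\alpha+o(1)$, where $\alpha<1/2$. This is the familiar reason why unit steps are accepted in unconstrained minimization (compare [14]). Lemma 6 below is a quantitative form of the exact penalty argument of [15], Lemma 8 uses the normalization argument of Bonnans [9], and Lemma 9 is a stability estimate for quadratic programs of the kind found in [16].

Section 2 states the algorithm. Sections 3 and 4 prove the two theorems, which keep their numbers from [1]. Section 5 contains the counterexamples.

## 2. Description of the Algorithm

For a penalty parameter $r>0$, put

$$
\varphi(x)=\max\{0;\ g_j(x),\ j\in J\},\qquad p(x)=\varphi(x)+\sum_l|h_l(x)|,\qquad w(x)=F(x)+rp(x).
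$$

**Algorithm 1** (Wang and Luo [1], apart from the freedom in $\xi^k$).

*Step 0.* Take $x^0\in R^n$, a symmetric positive definite $H_0$, $\alpha\in(0,1/2)$, $\eta_0>0$, and $\gamma\in(0,1)$. Let $k=0$.

*Step 1.* Let $(d^k,z_k)$ solve (3), with multiplier $y^k=(\lambda^k,\mu^k,\nu^k)$. Stop if $d^k=0$.

*Step 2.* Let $(\tilde d^k,\tilde z_k)$ solve (4). Reset $\tilde d^k$ to $0$ if $\|\tilde d^k\|>\|d^k\|$.

*Step 3.* Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ with

$$
w(x^k+td^k+t^2\tilde d^k)\le w(x^k)-\alpha t\,(d^k)^TH_kd^k. \tag{5}
$$

*Step 4.* Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$ and $\eta_{k+1}=\min\{\eta_0,\|d^k\|^\gamma\}$. Choose a symmetric positive definite $H_{k+1}$, increase $k$ by one, and return to Step 1.

## 3. Global Convergence of the Algorithm

This section applies to either choice of $\xi^k$. Write

$$
I(x)=\{i: f_i(x)=F(x)\},\qquad J(x)=\{j: g_j(x)=\varphi(x)\},\qquad M(y)=\max\{\|\mu\|_1,\|\nu\|_\infty\}.
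$$

The fraction of the infeasibility left by the linearized step is

$$
\theta_k=\frac{\max\{0;\ g_j(x^k)+\nabla g_j(x^k)^Td^k,\ j\in J\}}{p(x^k)},
$$

with $\theta_k=0$ if $p(x^k)=0$. We make four assumptions, of which the first three are those of [1].

**(H 3.1)** All $f_i,g_j,h_l$ are continuously differentiable.

**(H 3.2)** For each $x$, the vectors $(-1,\nabla f_i(x))$, $i\in I(x)$; $(0,\nabla g_j(x))$, $j\in J(x)$; and $(0,\nabla h_l(x))$, $l\in L$, are linearly independent.

**(H 3.3)** There are $a,b>0$ with $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $k$ and $d$.

**(H 3.4)** At each iteration reached, $M(y^k)\le r(1-\theta_k)$.

Remark 5 explains when (H 3.4) holds.

Both subproblems have unique solutions. Their equality constraints are consistent by (H 3.2), and since $\eta_k>0$, eliminating $z$ leaves a finite, strongly convex function of $d$. With the index $k$ omitted, the optimality conditions of (3) are

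$$
\begin{gathered}
Hd+\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)+\sum_l\nu_l\nabla h_l(x)=0,\qquad \sum_i\lambda_i+\eta\sum_j\mu_j=1,\\
0\le\lambda_i\ \perp\ f_i(x)+\nabla f_i(x)^Td-F(x)-z\le0,\\
0\le\mu_j\ \perp\ g_j(x)+\nabla g_j(x)^Td-\eta z\le0,\qquad h_l(x)+\nabla h_l(x)^Td=0.
\end{gathered}\tag{6}
$$

**Lemma 2.** *Assume (H 3.1) and (H 3.2), and let (6) hold with $\eta\ge0$. Then:*

1. *$\min_i\nabla f_i(x)^Td\le z\le M(y)p(x)-d^THd$.*
2. *If $d=0$, then $z=0$, $\lambda\ne0$, and $x$ is a KKT point of (1) with multiplier $y/\sum_i\lambda_i$.*

*Proof.* (1) The lower bound follows from any constraint with $i\in I(x)$. Multiplying the first equation of (6) by $d$ and using the remaining conditions gives

$$
z+d^THd=\sum_i\lambda_i(f_i(x)-F(x))+\sum_j\mu_jg_j(x)+\sum_l\nu_lh_l(x)\le M(y)p(x).
$$

(2) Here $z\ge0$, so $\varphi(x)\le\eta z$. Hence $\mu_j>0$ implies $g_j(x)=\eta z=\varphi(x)$, that is, $j\in J(x)$. If $\lambda=0$, then $\mu\neq0$ and the first equation of (6) contradicts (H 3.2). So some $\lambda_i$ is positive, which gives $z=f_i(x)-F(x)\le0$. Thus $z=0$, the point $x$ is feasible, and dividing $y$ by $\sum_i\lambda_i$ yields (2). □

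**Lemma 3.** *Under (H 3.1)–(H 3.4), as $t\downarrow0$,*

$$
w(x^k+td^k+t^2\tilde d^k)\le w(x^k)-t\,(d^k)^TH_kd^k+o(t),
$$

*uniformly over any set of indices on which $x^k$ and $d^k$ are bounded. In particular, Step 3 is well defined.*

*Proof.* Let $w_k(d)$ be obtained from $w(x^k+d)$ by linearizing all $f_i,g_j,h_l$ at $x^k$. Then $w_k$ is convex and $w_k(0)=w(x^k)$. If $p(x^k)=0$, then $z_k\le0$ by Lemma 2, so the numerator in the definition of $\theta_k$ vanishes too. In all cases, therefore, Lemma 2 and (H 3.4) give

$$
w_k(d^k)\le F(x^k)+z_k+r\theta_kp(x^k)\le w(x^k)-(d^k)^TH_kd^k.
$$

By convexity, $w_k(td^k)\le w(x^k)-t(d^k)^TH_kd^k$ for $0\le t\le1$. Since $\|\tilde d^k\|\le\|d^k\|$ and the gradients are uniformly continuous on bounded sets, $w(x^k+td^k+t^2\tilde d^k)=w_k(td^k)+o(t)$ with the stated uniformity. □

**Theorem 4.** *Under (H 3.1)–(H 3.4), Algorithm 1 either stops at a KKT point of (1) or produces an infinite sequence all of whose accumulation points are KKT points of (1).*

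*Proof.* Lemma 2 covers termination. Otherwise, let $x^k\to x^*$ along an infinite index set $K$. The decreasing sequence $w(x^k)$ then converges to $w(x^*)$, so (5) gives

$$
t_k\|d^k\|^2\to0\qquad(k\to\infty). \tag{7}
$$

The multipliers are bounded, since $M(y^k)\le r$ and $0\le\lambda_i^k\le1$. By (6) and (H 3.3), $d^k$ is bounded on $K$. If $\|d^k\|$ were bounded away from zero on an infinite subset of $K$, Lemma 3 would bound $t_k$ away from zero there, contrary to (7). Hence $d^k\to0$ on $K$.

By Lemma 2(1), $z_k$ is bounded on $K$. Pass to a subsequence on which $(z_k,\eta_k,y^k)$ converges. In the limit, (6) holds at $x^*$ with $d=0$, and Lemma 2(2) applies. □

**Remark 5.** Assume (H 3.1)–(H 3.3) and $M(y^k)\le\bar M$ for all $k$. Bounded multipliers are also required in [1, Lemma 3]. That lemma uses $\|\mu\|_\infty$, whereas the norm dual to the penalty $\varphi$ is $\|\mu\|_1$. Condition (H 3.4) holds in each of the following cases.

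(a) *$r\ge\bar M$, and either $J=\emptyset$ or $z_k\le0$ for all $k$.* Here $\theta_k=0$. The analysis in [1] takes $z_k\le0$ throughout.

(b) *$\eta_0\bar M<1$ and $r\ge\bar M/(1-\eta_0\bar M)$.* Indeed, (3) and Lemma 2 give $\theta_k\le\eta_0\bar M$.

(c) *$L=\emptyset$, the iterates lie in a compact set $X$, and $r$ exceeds a threshold depending only on the problem, $X,a,b,\eta_0$, and $\bar M$.* Consider all solutions of (6) obeying these bounds. If $\theta>0$, Lemma 2 gives

$$
\theta\le\frac{\eta z}{\varphi(x)}\le1-\sum_i\lambda_i-\frac{\eta\,d^THd}{\varphi(x)}.
$$

If $\theta\to1$ along a sequence of such solutions, then $\lambda\to0$. Hence $\eta\|\mu\|_1\to1$, so $\eta$ stays away from zero, and $d\to0$. A limit point contradicts Lemma 2(2). Thus $\sup\theta<1$, and $r\ge\bar M/(1-\sup\theta)$ suffices.

## 4. Rate of Convergence

From now on $\xi^k=x^k$, and (H 3.1)–(H 3.4) remain in force. We add the following assumptions.

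**(H 4.1)** All $f_i,g_j,h_l$ are twice continuously differentiable.

**(H 4.2)** The sequence $\{x^k\}$ is infinite and has an accumulation point $x^*$ whose multiplier $y^*$ satisfies $M(y^*)<r$.

The multiplier exists by Theorem 4 and is unique by (H 3.2). Subtracting one constant from all $f_i$ does not affect the algorithm, so we take $F(x^*)=w(x^*)=0$.

Let $c(x)$ be the vector of the active functions $f_i$ $(i\in I(x^*))$, $g_j$ $(j\in J(x^*))$, and $h_l$ $(l\in L)$. Then $c(x^*)=0$, and near $x^*$ only these functions affect $F$ and $p$. Multipliers will be restricted to the same three blocks of indices. Put

$$
A=c'(x^*),\qquad A_k=c'(x^k),\qquad u=(\mathbf 1,0,0),\qquad u_k=(\mathbf 1,\eta_k\mathbf 1,0).
$$

Then $A^Ty^*=0$ and $u^Ty^*=1$, and the matrix $(A,u)$ has independent rows by (H 3.2). With $e=x-x^*$, the Lagrangian $\ell(x)=y^{*T}c(x)$ and its Hessian $W=\nabla^2\ell(x^*)$ satisfy

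$$
\ell(x)=\tfrac12e^TWe+o(\|e\|^2),\qquad \ell(x)\le w(x)-(r-M(y^*))\,p(x)\le w(x). \tag{8}
$$

Let $N$ be the cone of vectors that are nonpositive in the first two blocks and zero in the third. Define

$$
C=\{v: Av\in N\},\qquad S=\{v:(Av)_q=0\text{ whenever }q\in L\text{ or }y_q^*>0\},
$$

and let $P$ be the orthogonal projector onto $S$. Since $y^{*T}Av=0$, we have $C\subseteq S$.

**(H 4.3)** $v^TWv>0$ for all $v\in C\setminus\{0\}$.

**(H 4.4)** $P(H_k-W)d^k=o(\|d^k\|)$.

These two assumptions follow from their counterparts in [1]; see Remark 11.

**Lemma 6.** *There is $\kappa>0$ such that, for $x$ near $x^*$,*

$$
\|e\|^2+|F(x)|+\|e-Pe\|\le\kappa\,w(x).
$$

*Proof.* Put $\omega=|w(x)|+\|e\|^2$. By (8), $p(x)=O(\omega)$, and so $F(x)=w(x)-rp(x)=O(\omega)$. Since $f_i\le F$, $g_j\le p$, $|h_l|\le p$, and $Ae=c(x)+O(\|e\|^2)$, we obtain

$$
Ae=s+O(\omega)\quad\text{for some }s\in N. \tag{9}
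$$

Multiplying by $y^*$ gives $y^{*T}s=O(\omega)$. The terms $y_q^*s_q$ are all nonpositive, so each is $O(\omega)$. Thus $(Ae)_q=O(\omega)$ for the indices defining $S$, and hence $e-Pe=O(\omega)$.

It remains to bound $w(x)/\|e\|^2$ below by a positive constant. If this is impossible, there is a sequence $x\to x^*$ with $w(x)\le o(\|e\|^2)$ and $e/\|e\|\to v$. Then (8) gives $v^TWv\le0$ and $\omega=O(\|e\|^2)$, so (9) gives $v\in C$. This contradicts (H 4.3). □

**Lemma 7.** *We have $x^k\to x^*$, $(d^k,z_k,\eta_k)\to0$, and $y^k\to y^*$.*

*Proof.* We know that $w(x^k)\to0$. By (7), $\|x^{k+1}-x^k\|^2\le4t_k\|d^k\|^2\to0$. Choose $\rho>0$ so that Lemma 6 holds within distance $2\rho$ of $x^*$. If $k$ is large and $\|x^k-x^*\|\le\rho$, that lemma applies to $x^{k+1}$ and gives

$$
\|x^{k+1}-x^*\|^2\le\kappa w(x^{k+1})\le\rho^2.
$$

By induction this holds for all large $k$, so $x^k\to x^*$.

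The proof of Theorem 4 now gives $d^k\to0$, and hence $\eta_k\to0$. By Lemma 2(2) and the uniqueness of $y^*$, the only limit point of the bounded sequence $(z_k,y^k)$ is $(0,y^*)$. □

In the remaining proofs $k$ is large, and we omit it from $x^k,d^k,z_k,y^k,H_k,\eta_k$. By Lemma 7, the constraints of (3) that are inactive at $x^*$ are slack. So (6) becomes

$$
\begin{gathered}
Hd+A_k^Ty=0,\qquad u_k^Ty=1,\\
s:=c(x)+A_kd-F(x)u-zu_k\in N,\qquad y_qs_q=0\ \text{ for all }q.
\end{gathered}\tag{10}
$$

Because $y_q^*>0$ implies $y_q>0$, we also have $y^{*T}s=0$. Because $\lambda\ne0$, we have $F(x)+z=\max_{i\in I(x^*)}\{f_i(x)+\nabla f_i(x)^Td\}$, and therefore

$$
z=O(\|d\|),\qquad F(x+d)=F(x)+z+O(\|d\|^2). \tag{11}
$$

**Lemma 8.** *We have $e+d=o(\|e\|)$ and $\|d\|^2+|z|=O(w(x))$.*

*Proof.* Put $\sigma=\|e\|+\|d\|>0$. The equation $y^{*T}s=0$ reads

$$
F(x)+z\,u_k^Ty^*=\ell(x)+\nabla\ell(x)^Td=O(\sigma^2). \tag{12}
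$$

Since $u_k\to u$ and $z=O(\sigma)$, it follows that $F(x)u+zu_k=o(\sigma)$. Since $y\to y^*$, we have $A_k^Ty=A^Ty+We+o(\sigma)$. Hence (10) gives

$$
s=A(e+d)+o(\sigma),\qquad W(e+d)+A^Ty=(W-H)d+o(\sigma). \tag{13}
$$

Let $v$ be any limit point of $(e+d)/\sigma$. Pass to a subsequence converging to $v$ on which the support of $y$ is constant. Then $s/\sigma\to Av$, so $v\in C\subseteq S$, and $Av$ vanishes on the support of $y$. Multiply the second equation of (13) by $v/\sigma$. The term containing $A^Ty$ is zero, and the right side tends to zero by (H 4.4), because $v=Pv$. Thus $v^TWv=0$, and (H 4.3) gives $v=0$.

So $e+d=o(\sigma)$. As $\sigma\le2\|e\|+\|e+d\|$, this proves the first claim and shows that $\sigma=O(\|e\|)$. The second claim follows from (12) and Lemma 6. □

**Lemma 9.** *The solution $(\tilde d,\tilde z)$ of (4) satisfies*

$$
\|\tilde d\|+|\tilde z|=O(\|d\|^2+\eta|z|),
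$$

*and the vector $\tilde s:=c(x+d)+A_k\tilde d-F(x+d)u-\tilde zu_k\in N$ satisfies $y^{*T}\tilde s=0$.*

*Proof.* First delete from (4) the constraints that are inactive at $x^*$. Let $(\tilde d,\tilde z)$ solve this smaller program, with multiplier $\tilde y$, and put $\delta=\tilde y-y$. Subtracting (10) from its optimality conditions gives

$$
H\tilde d+A_k^T\delta=0,\qquad u_k^T\delta=0.
$$

Since $(A_k,u_k)$ tends to a matrix with independent rows, $\delta=O(\|\tilde d\|)$. Moreover, $\tilde s-s=A_k\tilde d-\tilde zu_k+E$, where by (11)

$$
E=[c(x+d)-c(x)-A_kd]-[F(x+d)-F(x)-z]u+z(u_k-u)=O(\|d\|^2+\eta|z|).
$$

Complementarity in the two programs now gives

$$
0\le-\tilde y^Ts-y^T\tilde s=\delta^T(\tilde s-s)=-\tilde d^TH\tilde d+\delta^TE.
$$

Hence $a\|\tilde d\|^2\le\|\delta\|\,\|E\|$, and so $\tilde d=O(\|E\|)$.

In particular, $\tilde y\to y^*$. As for the first program, this yields $y^{*T}\tilde s=0$ and

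$$
\tilde z=\max_{i\in I(x^*)}\{f_i(x+d)+\nabla f_i(x)^T\tilde d\}-F(x+d)=O(\|\tilde d\|).
$$

Since $(\tilde d,\tilde z)\to0$, the deleted constraints hold for large $k$. So $(\tilde d,\tilde z)$ is the solution of (4). □

**Theorem 10.** *Let $\xi^k=x^k$, and assume (H 3.1)–(H 3.4) and (H 4.1)–(H 4.4). Then $x^k\to x^*$, $t_k=1$ for all large $k$, and*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

*Proof.* By Lemma 9 and (11), $\tilde d=o(\|d\|)$, so Step 2 does not reset $\tilde d$. By Lemma 8, the point $x^+=x+d+\tilde d$ satisfies $x^+-x^*=o(\|e\|)$. It remains to verify (5) for $t=1$.

Put $\varepsilon=w(x)>0$. Lemmas 6, 8, and 9 show that $\|e\|^2$, $\|d\|^2$, $\|e-Pe\|$, $\|\tilde d\|$, and $|\tilde z|$ are all $O(\varepsilon)$. Hence, with $\zeta=F(x+d)+\tilde z$,

$$
c(x^+)=c(x+d)+A_k\tilde d+o(\|\tilde d\|)=\tilde s+\zeta u+o(\varepsilon).
$$

Multiplying by $y^*$ and using (8) gives $\zeta=\ell(x^+)+o(\varepsilon)=o(\varepsilon)$. Thus $c(x^+)$ lies within $o(\varepsilon)$ of $N$, and so

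$$
w(x^+)\le o(\varepsilon). \tag{14}
$$

Next, splitting $e$ as $Pe+(e-Pe)$ and using (H 4.4), we get

$$
e^T(H-W)d=o(\|e\|\,\|d\|)+O(\varepsilon\|d\|)=o(\varepsilon).
$$

Since $d=-e+o(\|e\|)$, this and (8) give

$$
d^THd=e^TWe+o(\varepsilon)=2\ell(x)+o(\varepsilon)\le2\varepsilon+o(\varepsilon). \tag{15}
$$

By (14), (15), and $\alpha<1/2$, for large $k$ we have

$$
w(x^+)+\alpha\,d^THd\le(2\alpha+o(1))\,\varepsilon\le w(x).\qquad\square
$$

**Remark 11.** Assumptions (H 4.3) and (H 4.4) of [1] imply ours. The second-order condition there is imposed on $\{v:Av\in\operatorname{span}u\}$. Multiplication by $y^*$ shows that this subspace is $\ker A$, which equals both $C$ and $S$ under the strict complementarity assumed in [1]. This gives (H 4.3), and hence Lemma 7, whose proof does not use (H 4.4).

The Dennis–Moré condition in [1] uses the Hessian of the Lagrangian at $(x^k,y^k)$, which tends to $W$. Its projector is defined by the gradients at $x^k$ with indices in $I(x^k)$, $J(x^k)$, and $L$. For large $k$, we have $I(x^k)\subseteq I(x^*)$ and $J(x^k)\subseteq J(x^*)$. Passing to the larger index sets shrinks the range of the projector, and so preserves the condition. The resulting projectors tend to $P$ by (H 3.2), which gives (H 4.4).

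## 5. Numerical Examples

The following computations are exact. They use the values $\alpha=1/4$, $\eta_0=1$, $\gamma=1/2$ and the identity matrix $H_0$, as in the experiments of [1].

**Example 12** (failure of Theorem 4 of [1]). On $R^2$, take

$$
F(x)=f_1(x)=3x_1-x_2,\qquad g(x)=x_2,\qquad h(x)=x_1/2,\qquad x^0=(-1,0).
$$

Assumptions (H 3.1)–(H 3.3) hold, and the origin is the unique solution. Subproblem (3) gives $d^0=(1,1)$ and $z_0=2$, with multiplier $(1,0,-8)$. For either choice of $\xi^0$, subproblem (4) gives $\tilde d^0=(0,-1/2)$ and $\tilde z_0=1/2$, with multiplier $(3/4,1/4,-13/2)$. For every $r>0$ and $0<t\le1$,

$$
w(x^0+td^0+t^2\tilde d^0)-w(x^0)=2t+\frac{t^2}{2}+\frac r2\,t(1-t)>0.
$$

So Step 3 never ends, however large $r$ is. Here $\theta_0=2$. Thus (H 3.4) cannot be replaced by a lower bound on $r$ alone.

**Example 13** (failure of Theorem 10 of [1]). On $R$, take $F(x)=f_1(x)=x^2/2$ without constraints, with $H_k=1$, $x^0\ne0$, and $\xi^k=x^k+d^k$. All assumptions of [1] hold. Subproblem (3) gives $d^k=-x^k$. Subproblem (4) minimizes $z+\frac12(d^k+d)^2$ subject to $z\ge0$, so $\tilde d^k=x^k$, which is not reset.

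The search arc is $(1-t+t^2)x^k$. Test (5) rejects $t=1$ and accepts $t=1/2$, since $7/32\ge1/8$. Therefore

$$
x^{k+1}=\tfrac34x^k\quad\text{for all }k,
$$

and convergence is only linear.

The tie $|\tilde d^k|=|d^k|$ is not the cause. For $F(x)=x^2/2+x^4/4$, $H_k=F''(x^k)$, and small $x^0>0$, one has $\tilde d^k=-d^k-F'(x^k+d^k)/H_k$. Then $|\tilde d^k|<|d^k|$, and again $x^{k+1}=\frac34x^k+O((x^k)^3)$.

## 6. Concluding Remarks

Both conclusions of [1] hold once the penalty parameter satisfies (H 3.4) and, for the rate, $r>M(y^*)$ and the correction reuses the gradients at $x^k$. The last change also saves one round of gradient evaluations per iteration. The proof does not use convergence of $H_k$. It also dispenses with strict complementarity when (H 4.3) and (H 4.4) take the form given here, which settles for the repaired algorithm a question raised at the end of [1].

As in [1], the penalty parameter is fixed in advance. A rule that adjusts $r$ and $\eta_k$ so as to enforce (H 3.4) is not analyzed here.
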